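\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Variable Sample-size Barrier Proximal Methods for Nonsmooth Stochastic Convex Programs: Complexity Governed by the Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of $F=f+g$ over $\R^n$, where $f$ is a nonsmooth convex expectation observed through sampled subgradients and $g$ is a known closed convex function. The samples have second moment at most $M^2$ and variance at most $\nu^2\le M^2$. The oracle complexity of subgradient and Moreau-smoothed schemes is proportional to $M^2$, and that of stochastic cutting-plane schemes to $n\nu^2$. We give a variable sample-size barrier proximal method {\bf (VS-BPM)} whose leading term is proportional to $\nu^2$, with no factor of $n$ and no logarithm.
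(I) {\bf Strongly convex $f$.} A restarted scheme attains mean-squared error $\epsilon$ with $\cO(K^2)+\tO(nK+n)$ samples, where $K=\nu/(\mu\sqrt\epsilon)$ and $M$ appears only inside logarithms. It takes $\tO(n^2)$ iterations, each of which solves a deterministic convex subproblem. This improves the bound $\cO(M^2/(\mu^2\epsilon))$ of Jalilzadeh, Shanbhag, Blanchet and Glynn, as well as the cutting-plane bound $\tO(nK^2+n)$. We cover (a) \emph{compact domains} and (b) \emph{unbounded domains} with state-dependent noise.
(II) {\bf Convex $f$.} The same complexity holds for expected suboptimality $\epsilon$ with $K=\nu R_0/\epsilon$, where $R_0$ bounds the initial distance to a solution. We also prove a lower bound of $\widetilde\Omega(nK^{1/4})$ over a wide range of $K$. Hence a term coupling dimension and noise is unavoidable, and $\tO(K^2+n)$ samples do not suffice. This answers a question of Marsden, O'Carroll, Sidford and Zhang in the negative.
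\end{abstract}

\section{Introduction}
This paper concerns the stochastic convex program
\begin{equation}\label{prob}
\min_{x\in\R^n}\ F(x)\triangleq f(x)+g(x),\qquad f(x)\triangleq\E[\tilde f(x,\omega)].
\end{equation}
Here $f$ is finite, convex and possibly nonsmooth, while $g$ is deterministic, closed, convex and proper. An oracle call at $x$ draws a new independent sample $\omega$ and returns a vector $S(x,\omega)$ with mean $s(x)\in\partial f(x)$. The oracle complexity of a scheme is its number of calls.

Two constants describe this oracle: a bound $M^2$ on $\E\|S(x,\omega)\|^2$ and a bound $\nu^2$ on $\E\|S(x,\omega)-s(x)\|^2$. One can always take $\nu\le M$, and the ratio $M/\nu$ can be arbitrarily large. For example, a deterministic exact penalty inside $f$ increases $M$ and leaves $\nu$ unchanged. For smooth $\mu$-strongly convex $f$, the dominant cost of reaching $\E\|x-x^*\|^2\le\epsilon$ is $\nu^2/(\mu^2\epsilon)$ samples \cite{GL}. For nonsmooth $f$, the standard guarantee is $M^2/(\mu^2\epsilon)$ \cite{NJLS}.

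Jalilzadeh, Shanbhag, Blanchet and Glynn \cite{JSBG} brought variable sample-size acceleration to the nonsmooth case by working with the Moreau envelope of $F$. Their main result in this regime \cite[Theorem 2]{JSBG} shows that the resulting scheme {\bf (mVS-APM)} needs $\cO(\log(1/\epsilon))$ outer steps and $\cO(1/\epsilon)$ samples. Each outer step runs a stochastic subgradient method {\bf (SSG)}, and for every smoothing parameter the constant in their sample bound is at least of order $M^2/\mu^2$.

We show that $M^2$ can be replaced by $\nu^2$ with the same oracle. The cost of nonsmoothness becomes an additive term of at most $\tO(n^2)$ samples, which depends only polylogarithmically on $M$ and $1/\epsilon$.

\subsection{Prior Research}
({\bf a}) \emph{Stochastic subgradient schemes.} The bounds $\cO(M^2/(\mu^2\epsilon))$ in the strongly convex case and $\cO(M^2R_0^2/\epsilon^2)$ in the convex case are classical \cite{NY,NJLS}. Analyses that distinguish the Lipschitz constant from the noise level still involve the sum of their squares \cite{Lan,GL,JN}. This is unavoidable if the dimension may grow without restriction as $\epsilon\to0$ \cite{NY}. Leading constants determined by the noise are known under additional regularity, such as smoothness \cite{JP} or smoothness along an active manifold \cite{DDJ}. Asymptotic improvements for a fixed convex problem are studied in \cite{HJ}; our bounds are uniform over the problem class.

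({\bf b}) \emph{Smoothing.} If the oracle supplies sampled gradients of a smooth approximation of $f$ \cite{Nes05}, the statistical term involves only their variance. The scheme {\bf (sVS-APM)} of \cite[Theorem 4]{JSBG} uses this oracle and needs $\cO(1/\epsilon)$ iterations and nearly $\cO(1/\epsilon^2)$ samples, with polynomial dependence on the smoothing constants. When the smoothing has to be computed from subgradients, as in {\bf (mVS-APM)} or randomized smoothing \cite{DBW}, $M$ returns to the leading term.

({\bf c}) \emph{Cutting planes.} With exact subgradients, $\tO(n)$ calls suffice \cite{NY,Vai}. With bounded variance, estimating each cut from a batch gives $\tO(nK^2+n)$ calls, where $K=\nu R_0/\epsilon$; see \cite{MOSZ}, and \cite{GGE} for a mini-batch version of Vaidya's method. The closest work to ours is that of Marsden, O'Carroll, Sidford and Zhang \cite{MOSZ}. They obtain $\tO(K^2+n)$ for isotropic noise, which is of order $\nu/\sqrt n$ in each direction with high probability. They ask whether a variance bound alone is enough for this complexity.

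\subsection{Gaps and Contributions}
Under a variance bound alone, the guarantees known to us exceed the statistical limit $K^2$ by a factor of either $M^2/\nu^2$ or $\tO(n)$. The second factor arises because every cut is estimated to the final accuracy. In our scheme, cuts serve only to build a metric in which the subgradients are short, and coarse cuts are enough for this. The final accuracy comes from averaging gradient steps in that metric.

\smallskip\noindent{\bf (I) Strongly convex nonsmooth $f$.} {\bf (a) Compact domains.} In the setting of \cite[Theorem 2]{JSBG}, Theorem~\ref{thm:sc} gives the oracle complexity
\[
\cO\Big(\frac{\nu^2}{\mu^2\epsilon}+\frac{nL\nu}{\mu\sqrt\epsilon}+nL^3\Big),
\]
where $L$ is a logarithm of the problem constants and $1/\epsilon$. The first term is optimal up to an absolute constant. {\bf (b) Unbounded domains.} Theorem~\ref{thm:unb} allows both moments to grow quadratically, as in \cite[Theorem 3]{JSBG}. Only the constants in the variance bound then enter polynomially.

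\smallskip\noindent{\bf (II) Convex nonsmooth $f$.} Theorem~\ref{thm:cvx} gives $\cO(K^2)+\tO(nK+n)$ samples and $\tO(n^2)$ iterations without a smoothing oracle. Theorem~\ref{thm:low} shows that the mixed term cannot be lowered below $\widetilde\Omega(nK^{1/4})$.

\smallskip These are results on oracle complexity. Our subproblems use no samples, but they are more expensive than a proximal step with $g$, and we assume that they are solved exactly. For very large $n$ the bound of {\bf (SSG)} remains the smaller one.

The scheme combines dual averaging \cite{Nes09} with Vaidya's volumetric barrier \cite{Vai}. Adding a log-determinant to a regularized sum of logarithmic losses, and tracking the minimum of the total, follows the portfolio algorithm of J\'ez\'equel, Ostrovskii and Gaillard \cite{JOG}. Restarting is standard \cite{GL,JN}. The lower bound joins Nemirovski's chain function \cite{Nem94} to a steep random wall, as in the memory lower bound of \cite{MSSV}.

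\smallskip\noindent{\bf Notation:} $\|\cdot\|$ is the Euclidean norm, $\|v\|_H^2=\ip{v}{Hv}$, and $a_+=\max\{a,0\}$. For $v\in\R^n$ we put $\hat v=(v,1)\in\R^{n+1}$. Constants hidden in $\cO$ are absolute, while $\tO$ and $\widetilde\Omega$ also hide logarithms.

\begin{table}[htb]
\centering\small
\begin{tabular}{|l|c|c|}\hline
{\sc Scheme} & {\sc Oracle comp.} & {\sc Iterations, inner included}\\ \hline\hline
{\bf (SSG)} \cite{NJLS}, {\bf (mVS-APM)} \cite{JSBG} & $\cO(M^2/(\mu^2\epsilon))$ & $\cO(M^2/(\mu^2\epsilon))$\\ \hline
Batched cutting planes \cite{MOSZ}, restarted & $\tO(nK^2+n)$ & $\tO(n)$\\ \hline
{\bf (rVS-BPM)} (Section \ref{sec:compact}) & $\cO(K^2)+\tO(nK+n)$ & $\tO(n^2)$\\ \hline
\end{tabular}
\caption{Nonsmooth strongly convex problems with a subgradient oracle; $K=\nu/(\mu\sqrt\epsilon)$.}
\end{table}

\section{Nonsmooth Strongly Convex Problems}
Section~\ref{sec:core} describes the subproblem solver {\bf (VS-BPM)}, which may report failure. Section~\ref{sec:frame} removes the failures and adds restarts. Sections~\ref{sec:compact} and~\ref{sec:unb} contain the complexity statements; strong convexity is not used in the analysis before then.

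\subsection{The Subproblem Solver (VS-BPM)}\label{sec:core}
\begin{assumption}\label{as1}
Problem \eqref{prob} has a solution $x^*$ with value $F^*$. We are given $x_0\in\dom g$ and $R_0,D>0$ with $\|x_0-x^*\|\le R_0$ and $F(x_0)-F^*\le D$.
\end{assumption}
\begin{assumption}\label{as2}
We are given $M,\bar M,\nu,\bar\nu\ge0$ such that, for all $x\in\dom g$,
\[
\E\|S(x,\omega)\|^2\le M^2+\bar M^2\|x-x^*\|^2,\qquad
\E\|S(x,\omega)-s(x)\|^2\le\nu^2+\bar\nu^2\|x-x^*\|^2 .
\]
\end{assumption}
Put $\Gamma\triangleq D+R_0(M+\bar MR_0)$. The subgradient inequalities at $x_0$ and $x^*$ give $|f(x_0)-f(x^*)|\le R_0(M+\bar MR_0)$, so
\begin{equation}\label{Gam}
|g(x_0)-g(x^*)|\le\Gamma .
\end{equation}
The constants $D,M,\bar M$ will enter our bounds only through logarithms, so crude estimates suffice.

The solver takes a center $c\in\R^n$, a distance scale $R>0$ and an accuracy $\delta>0$. We fix $\alpha=10^{-6}$, $\lambda=30$ and $\theta=3000$, with no attempt to optimize them, and set
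\begin{equation}\label{par}
\begin{gathered}
K=\frac{R(\nu+\bar\nu R)}{\delta},\qquad
A=e+\frac{\Gamma^2+R^2(M+\bar MR)^2}{\alpha^2\delta^2},\qquad
\Lambda=(n+1)\log A,\\
T=\Big\lceil\frac{\Lambda(1+\min\{K,\Lambda\})}{\alpha}\Big\rceil,\qquad
\gamma=\frac{\Lambda}{T\delta},\qquad h=\delta\sqrt{\frac T\Lambda},\qquad q=\frac{\Lambda}{\alpha T},\\
b=1+\Big\lfloor\frac{K^2}{\alpha^2T}\Big\rfloor,\qquad
m=b+\Big\lceil\frac{\Lambda K^2}{\alpha^4T}\Big\rceil .
\end{gathered}
\end{equation}
Here $T$ is the number of iterations, $\gamma$ is a steplength, $h\ge\delta$ is a threshold, $q\le1$ is a probability, and $b\le m$ are batch sizes.

We work with $z=(w,\zeta)$, where $w=(u,r)\in\R^n\times\R$ and $\zeta\in\R^T$ is a vector of slacks. Let
\[
w_c=(c,g(x_0)),\qquad H=\diag(\Lambda R^{-2}I_n,\Gamma^{-2}),\qquad \bar H=\diag(H,\theta I_T).
\]
Before iteration $t$, the sets $\mathcal I_t,\mathcal J_t\subseteq\{1,\dots,t-1\}$ record the cuts and the gradient steps made so far. Define
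\begin{align*}
\sigma_i(z)&\triangleq1+\zeta_i-\ip{a_i}{w-w_i},\qquad i\in\mathcal I_t,\\
B_t(z)&\triangleq\tfrac12\|w-w_c\|_H^2-\theta\sum_{i=1}^T\log(1+\zeta_i)-\sum_{i\in\mathcal I_t}\log\sigma_i(z),\\
\Phi_t(z)&\triangleq B_t(z)+\lambda\log\frac{\det\nabla^2B_t(z)}{\det\bar H}+(\theta+2\lambda)\sum_{i=1}^T\zeta_i+\gamma\sum_{j\in\mathcal J_t}\ip{\hat S_j}{w-w_j}.
\end{align*}
We set $\Phi_t(z)=+\infty$ unless $g(u)\le r$ and $z\in\dom B_t$. Lemma~\ref{lem:geom} in the Appendix shows that $\Phi_t$ is convex and has a unique minimizer $z_t$. For $v\in\R^{n+1}$, define the local norm
\[
\|v\|_t\triangleq\|(v,0)\|_{\nabla^2B_t(z_t)^{-1}}.
\]

\begin{algorithm}[{\bf Variable sample-size barrier proximal method, VS-BPM$(c,R,\delta)$}]\leavevmode
\begin{itemize}
\item[(0)] Start with $\mathcal I=\mathcal J=\emptyset$ and perform steps (1)--(3) for $t=1,\dots,T$.
\item[(1)] Compute $z_t=\arg\min\Phi_t$ and denote its $w$-component by $w_t=(x_t,r_t)$. Let $P_t$ be the average of $b$ oracle calls at $x_t$.
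\item[(2)] \emph{Gradient step.} If $\|\hat P_t\|_t\le h$, let $S_t$ be the average of $b$ new calls at $x_t$ and add $t$ to $\mathcal J$.
\item[(3)] \emph{Cut.} If $\|\hat P_t\|_t>h$, then with probability $q$ request a large batch: let $Q_t$ be the average of $m$ new calls at $x_t$. If $\|\hat Q_t\|_t\ge h/4$, put $a_t=\hat Q_t/(8\|\hat Q_t\|_t)$ and add $t$ to $\mathcal I$.
\item[(4)] Report failure as soon as more than $100qT$ large batches are requested, or if $|\mathcal J|<T/2$ at the end. Otherwise return $\bar x=|\mathcal J|^{-1}\sum_{t\in\mathcal J}x_t$.
\end{itemize}
\end{algorithm}

The local metric always dominates the initial Euclidean one, so the noise in a gradient step costs no more than it does in {\bf (SSG)}. The separate batch $P_t$ keeps that step unbiased. A cut has to be accurate only to the level $h$, and its slack variable limits the damage when it is not. The next lemma is proved in the Appendix.

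\begin{lemma}\label{lem:core}
Suppose Assumptions \ref{as1} and \ref{as2} hold, and let $Y=\|c-x^*\|^2/R^2$. Then {\bf VS-BPM}$(c,R,\delta)$ has the following properties.

\noindent (i) $\E[(F(\bar x)-F^*)\mathbf 1\{\text{no failure}\}]\le70\,\delta(1+Y)$.

\noindent (ii) If $Y\le1$, it reports failure with probability at most $1/40$.

\noindent (iii) On every run it uses $\cO(\Lambda^2)$ iterations and $\cO(K^2+\Lambda K+\Lambda)$ oracle calls.
\end{lemma}

\subsection{A Restarted Framework (rVS-BPM)}\label{sec:frame}
After a failure we enlarge the distance scale and relax the accuracy. The procedure ${\bf Solve}(c,R,\delta)$ does the following for $j=0,1,2,\dots$:
\begin{quote}
If $3^j\delta\ge D$, return $x_0$. Otherwise run {\bf VS-BPM}$(c,2^jR,3^j\delta)$ with new randomness, and return its output unless it fails.
\end{quote}

\begin{lemma}\label{lem:solve}
Suppose Assumptions \ref{as1} and \ref{as2} hold and $R\le R_0$. Let $Y=\|c-x^*\|^2/R^2$, let $K$ be as in \eqref{par}, and put $\ell=\log(e+\Gamma/\delta)$. Then the following hold for $x^+={\bf Solve}(c,R,\delta)$.

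\noindent (i) $\E[F(x^+)-F^*]\le700\,\delta(1+Y)$.

\noindent (ii) If $\bar\nu=0$, every run uses $\cO(n^2\ell^3)$ iterations and $\cO(K^2+n\ell K+n\ell^2)$ oracle calls.

\noindent (iii) For any $\bar\nu$, the expected numbers of iterations and oracle calls are $\cO((1+Y)n^2\ell^2)$ and $\cO((1+Y)(K^2+n\ell K+n\ell))$, respectively.
\end{lemma}
\begin{proof}
Let $\pi_j$ be the probability of reaching index $j$, and let $j_0\ge0$ be the least integer with $4^{j_0}\ge Y$. Lemma~\ref{lem:core}(ii) gives $\pi_j\le40^{-(j-j_0)_+}$. Therefore
\begin{equation}\label{pi}
\sum_j4^j\pi_j\le4^{j_0}\big(\tfrac43+\tfrac19\big)\le6(1+Y).
\end{equation}
{\bf (i)} Given that index $j$ is reached, a return at this index contributes at most $70\cdot3^j\delta(1+4^{-j}Y)$ to the expected error. This follows from Lemma~\ref{lem:core}(i), or from $D\le3^j\delta$ if $x_0$ is returned. By \eqref{pi}, the total is at most $70\delta(6(1+Y)+4Y)$.

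\noindent{\bf (ii), (iii)} Let $K_j,\Lambda_j$ be the parameters of the run with index $j$. That run takes place only if $3^j<D/\delta\le\Gamma/\delta$, so there are $\cO(\ell)$ runs. For each of them,
\[
\frac{2^jR(M+\bar M2^jR)}{3^j\delta}\le\Big(\frac43\Big)^j\frac\Gamma\delta\le\Big(\frac\Gamma\delta\Big)^2,
\]
and hence $\Lambda_j=\cO(n\ell)$. If $\bar\nu=0$, then $K_j=(2/3)^jK$, and summing Lemma~\ref{lem:core}(iii) over $j$ proves (ii). In general $K_j\le(4/3)^jK$, and (iii) follows from \eqref{pi}.
\end{proof}

For the rest of this section $f$ is $\mu$-strongly convex. We use only the consequence
\begin{equation}\label{qg}
F(x)-F^*\ge\tfrac\mu2\|x-x^*\|^2 .
\end{equation}
By \eqref{qg} we may take $R_0^2\le2D/\mu$, and we do so. Starting from $y_0=x_0$, the restarted scheme is
\begin{equation}\tag{\bf rVS-BPM}
y_{k+1}:={\bf Solve}(y_k,R_k,\delta_k),\qquad R_k=2^{-k}R_0,\qquad\delta_k=\frac{\mu R_k^2}{11200}.
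\end{equation}
It does not depend on the target accuracy. For $0<\epsilon<R_0^2$, write
\[
k_\epsilon\triangleq\lceil\log_4(R_0^2/\epsilon)\rceil,\qquad L\triangleq\log\Big(e+\frac{\Gamma}{\mu\epsilon}\Big).
\]

\subsection{Linear Convergence of (rVS-BPM): Compact Domains}\label{sec:compact}
In \cite[Theorem 2]{JSBG}, $\dom g$ is compact and the second moment is uniformly bounded. Assumption~\ref{as2} then holds with $\bar M=\bar\nu=0$ and some $\nu\le M$. Our main result needs only $\bar\nu=0$.

\begin{theorem}[{\bf Rate and oracle complexity of (rVS-BPM)}]\label{thm:sc}
Suppose $f$ is $\mu$-strongly convex and Assumptions \ref{as1} and \ref{as2} hold with $\bar\nu=0$.

\noindent (i) {\bf (Rate).} For all $k\ge1$,
\[
\E\|y_k-x^*\|^2\le4^{-k}R_0^2,\qquad\E[F(y_k)-F^*]\le\tfrac\mu2\,4^{-k}R_0^2 .
\]
In particular, $\E\|y_{k_\epsilon}-x^*\|^2\le\epsilon$.

\noindent (ii) {\bf (Iteration complexity).} Computing $y_{k_\epsilon}$ takes $k_\epsilon=\cO(L)$ outer steps and $\cO(n^2L^4)$ inner iterations in total.

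\noindent (iii) {\bf (Oracle complexity).} On every run, the number of oracle calls needed to compute $y_{k_\epsilon}$ is
\[
\cO\Big(\frac{\nu^2}{\mu^2\epsilon}+\frac{nL\nu}{\mu\sqrt\epsilon}+nL^3\Big).
\]
\end{theorem}
\begin{proof}
{\bf (i)} Suppose $\E\|y_k-x^*\|^2\le R_k^2$, which is true for $k=0$. Apply Lemma~\ref{lem:solve}(i) conditionally on $y_k$ and take expectations. This gives
\[
\E[F(y_{k+1})-F^*]\le1400\,\delta_k=\tfrac\mu2R_{k+1}^2 .
\]
By \eqref{qg}, $\E\|y_{k+1}-x^*\|^2\le R_{k+1}^2$, which completes the induction.

\noindent{\bf (ii)} Since $R_0^2\le2\Gamma/\mu$, we have $k_\epsilon=\cO(L)$. For $k<k_\epsilon$ we have $R_k^2>\epsilon$, so $\log(e+\Gamma/\delta_k)=\cO(L)$. By Lemma~\ref{lem:solve}(ii), each outer step takes $\cO(n^2L^3)$ iterations.

\noindent{\bf (iii)} Outer step $k$ has $K=11200\,\nu/(\mu R_k)$. By Lemma~\ref{lem:solve}(ii), it makes
\[
\cO\Big(\frac{\nu^2}{\mu^2R_k^2}+\frac{nL\nu}{\mu R_k}+nL^2\Big)
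\]
calls. The first two terms grow geometrically in $k$, and summing over $k<k_\epsilon$ gives the claim.
\end{proof}

\begin{remark}
The bound in (iii) is $\cO(\nu^2/(\mu^2\epsilon)+n^2L^2+nL^3)$. Its first term is necessary even for $\tilde f(x,\omega)=\frac\mu2x^2-\omega x$ with $\omega\sim N(\mu x^*,\nu^2)$, where the task is to estimate a Gaussian mean. Thus the scheme is optimal up to an absolute constant once $\nu^2/(\mu^2\epsilon)\ge n^2L^2+nL^3$. For $\nu=0$ it needs $\tO(n)$ calls, as cutting-plane methods do.
\end{remark}

\subsection{Linear Convergence of (rVS-BPM): Non-compact Domains}\label{sec:unb}
The condition $\E\|S(x,\omega)\|^2\le M_1^2+M_2^2\|x\|^2$ used in \cite[Theorem 3]{JSBG} implies Assumption~\ref{as2}, because $\|x\|^2\le2\|x^*\|^2+2\|x-x^*\|^2$. The same scheme handles this case, with costs now bounded in expectation.

\begin{theorem}[{\bf (rVS-BPM) under state-dependent noise}]\label{thm:unb}
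Suppose $f$ is $\mu$-strongly convex and Assumptions \ref{as1} and \ref{as2} hold. Let $\kappa=\bar\nu/\mu$.

\noindent (i) {\bf (Rate).} The bounds of Theorem~\ref{thm:sc}(i) hold.

\noindent (ii) {\bf (Iteration complexity).} Computing $y_{k_\epsilon}$ takes $\cO(n^2L^3)$ inner iterations in expectation.

\noindent (iii) {\bf (Oracle complexity).} The expected number of oracle calls is
\[
\cO\Big(\frac{\nu^2}{\mu^2\epsilon}+\frac{nL\nu}{\mu\sqrt\epsilon}+\kappa^2L+(1+\kappa)nL^2\Big).
\]
\end{theorem}
\begin{proof}
The proof of Theorem~\ref{thm:sc}(i) did not use $\bar\nu=0$. It also shows that $Y=\|y_k-x^*\|^2/R_k^2$ has mean at most one. Outer step $k$ has the deterministic parameter $K=11200(\nu/(\mu R_k)+\kappa)$. Apply Lemma~\ref{lem:solve}(iii) conditionally on $y_k$, take expectations, and sum over $k<k_\epsilon$ as before.
\end{proof}

\section{VS-BPM for Nonsmooth Convex Problems}
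We now drop strong convexity. Section~\ref{sec:cvx} gives the upper bound, and Section~\ref{sec:low} shows that it must contain a term involving both dimension and noise.

\subsection{Rate and Complexity Analysis}\label{sec:cvx}
\begin{theorem}[{\bf Iteration and oracle complexity for convex $f$}]\label{thm:cvx}
Suppose Assumptions \ref{as1} and \ref{as2} hold with $\bar\nu=0$. Given $\epsilon>0$, let $K=\nu R_0/\epsilon$, $L=\log(e+\Gamma/\epsilon)$ and $x^+={\bf Solve}(x_0,R_0,\epsilon/1400)$.

\noindent (i) $\E[F(x^+)-F^*]\le\epsilon$.

\noindent (ii) Every run uses $\cO(n^2L^3)$ iterations and $\cO(K^2+nLK+nL^2)$ oracle calls.
\end{theorem}
\begin{proof}
Apply parts (i) and (ii) of Lemma~\ref{lem:solve} with $Y\le1$.
\end{proof}

\begin{remark}
Suppose also that the covariance of $S(x,\omega)$ is at most $(\nu^2/\varrho)I$ for a known $\varrho\ge1$. In \eqref{par}, replace $K$ by $K/\sqrt\varrho$ in $T$ and in the second summand of $m$. The proof of Lemma~\ref{lem:core} uses the variance only through \eqref{noise}, which remains valid, and the count in part (iii) becomes $\cO(K^2+\Lambda K/\sqrt\varrho+\Lambda)$. For $\varrho=n$, the oracle complexity in Theorem~\ref{thm:cvx} is then $\cO(K^2+nL^2)$. This is the isotropic rate of \cite{MOSZ}, obtained from second moments and with no logarithm in the leading term.
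\end{remark}

\subsection{A Lower Bound}\label{sec:low}
\begin{theorem}[{\bf Necessity of a mixed term}]\label{thm:low}
There are absolute constants $c_0,C>0$ with the following property. Let $n\ge C$, and let $K=\nu R_0/\epsilon$ satisfy $C\log n\le K\le n/(C\log n)$. Consider any randomized method that makes at most
\[
c_0\,nK^{1/4}/(\log n)^{9/8}
\]
oracle calls at arbitrary points of $\R^n$. Its expected suboptimality exceeds $\epsilon$ on some problem satisfying Assumptions \ref{as1} and \ref{as2} with $g=0$, $x_0=0$, $\bar M=\bar\nu=0$, $M=41\sqrt n\,\nu$ and $D=MR_0$.
\end{theorem}
\begin{proof}
{\bf (a) The instances.} Put
\[
k=\lfloor c_1(K^2/\log n)^{1/8}\rfloor,\quad n_1=\lceil C_1k^4\log n\rceil,\quad n_2=n-n_1,\quad\beta=\tfrac1{16}k^{-3/2},\quad\tau=4/\beta .
\]
By scaling, assume $R_0=1$ and $\epsilon=1/(25\sqrt k)$. The absolute constant $C_1$ is fixed in (b). Since $\tau\sqrt{n_1}/\epsilon=1600k^2\sqrt{n_1}$, we can then choose $c_1$ so that $\tau^2n_1\le\nu^2$. Finally, choose $C$ large enough that $k\ge2$ and $n_1\le n/2$. It suffices to treat methods that make exactly
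\[
N=\lfloor n_2(k-1)/(2\log_2(4n))\rfloor
\]
calls.

Write $x=(u,y)\in\R^{n_1}\times\R^{n_2}$ and let $G=5\nu\sqrt n$. Draw independent uniform unit vectors $v_1,\dots,v_k\in\R^{n_1}$ and an independent matrix $W$ with independent rows $W_1,\dots,W_{n_2}\sim N(0,\tau^2I_{n_1})$. Let $f$ be the maximum of the following pieces:
\[
\begin{array}{lll}
\text{chain:}&\ip{v_j}{u}-j\beta,&1\le j\le k,\\
\text{wall:}&\pm(Gy_i-\ip{W_i}{u})-k^{-1/2},&1\le i\le n_2,\\
\text{radial:}&8G(\|x\|-\tfrac12)-k^{-1/2}.&
\end{array}
\]
Set $\tilde f(x,\omega)=f(x)+\ip{\omega}{u}$ with $\omega\sim N(0,\tau^2I_{n_1})$. The oracle returns the gradient of the first maximal piece in a fixed order, plus $(\omega,0)$. Its variance is at most $\nu^2$.

Call an instance \emph{regular} if $\|W\|_F\le G$ and $|\ip{v_i}{v_j}|\le1/(5k)$ for $i\ne j$. For a regular instance, $f$ is $8G$-Lipschitz. Outside the unit ball, the radial piece is positive and strictly larger than all the others. Since $f(0)\le0$, the minimizers lie in the unit ball, and the assumptions hold with the stated constants. The point given by $u=-\sum_jv_j/(4\sqrt k)$ and $y=Wu/G$ has norm at most $1/2$ and shows that
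\begin{equation}\label{fstar}
\min f\le-1/(5\sqrt k).
\end{equation}

\noindent{\bf (b) The chain is discovered in order.} Define a modified oracle that releases $v_1,\dots,v_k$ one at a time. Outside the unit ball it answers with the radial piece. At a query $x$ in the unit ball, suppose $j$ vectors have been released, and let $f_j$ be the maximum of all pieces except the unreleased chain pieces. If $j<k$ and $f_j(x)\le-(j+\frac34)\beta$, the oracle releases $v_{j+1}$, and we denote this query by $(u^{j+1},y^{j+1})$. It then answers as the true oracle would, ignoring the pieces that are still unreleased.

Run the method against this oracle and regard its output as query $N+1$. Let $\mathcal E$ be the event that the instance is regular and the following hold for every $j$:
\begin{itemize}
\item $|\ip{v_j}{u}|\le\beta/4$ for every query in the unit ball that is made while $v_j$ is unreleased;
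\item if $v_j$ is released, its projection onto $\operatorname{span}\{u^1,\dots,u^j\}$ has norm at most $\beta/4$.
\end{itemize}
The queries up to and including the one that releases $v_j$ are independent of $v_j$. For any fixed $a$ with $\|a\|\le1$, we have $\Prob(|\ip{v_j}{a}|>t)\le2e^{-n_1t^2/2}$. Apply this with $t=\beta/(4\sqrt k)=1/(64k^2)$ to those queries, to an orthonormal basis of each span, and to the other vectors $v_i$. This gives $\cO(n^3)$ events. Markov's inequality gives $\Prob(\|W\|_F>G)\le1/25$. Hence $\Prob(\mathcal E)\ge0.9$ if $C_1$ is large enough.

On $\mathcal E$ the two oracles give the same answers. Indeed, if there is no release at a query in the unit ball, each ignored piece is at most $-(j+\frac34)\beta<f_j(x)$. If $v_{j+1}$ is released, its piece is at least $-(j+\frac54)\beta$, while the ignored pieces are at most $-(j+\frac74)\beta$.

A release of $v_{j+1}$ with $j\ge1$ requires $\ip{v_j}{u^{j+1}}\le-3\beta/4$, and every release requires the wall pieces to be nonpositive. Thus, on $\mathcal E$, releasing all $k$ vectors implies
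\begin{equation}\label{sep}
\operatorname{dist}(u^{j+1},\operatorname{span}\{u^1,\dots,u^j\})\ge\tfrac\beta2\quad(1\le j<k),\qquad
|Gy^j_i-\ip{W_i}{u^j}|\le k^{-1/2}\quad(\text{all }i,j).
\end{equation}

\noindent{\bf (c) $N$ calls are too few for \eqref{sep}.} Condition on $v_1,\dots,v_k$ and on the internal randomness of the method. A \emph{pattern} specifies, for each of the $N$ calls, which piece is used in the answer and whether a release occurs. There are at most $(4n)^N$ patterns.

Fix a pattern with $k$ releases. Simulate the method by giving it noisy gradients of the prescribed pieces, whether or not these pieces are maximal. Let $N_i$ be the number of prescribed wall pieces with index $i$. Conditionally on the answers in this simulation, all queries are fixed, and the rows $W_i$ are independent Gaussian vectors with covariance $\tau^2I/(1+N_i)$.

Suppose the queries marked as releases satisfy the first condition in \eqref{sep}. Given also $\ip{W_i}{u^1},\dots,\ip{W_i}{u^j}$, the variable $\ip{W_i}{u^{j+1}}$ is Gaussian with standard deviation at least $\tau\beta/(2\sqrt{1+N_i})=2/\sqrt{1+N_i}$. It lies in a given interval of length $2/\sqrt k$ with probability at most $\frac12\sqrt{(1+N_i)/k}$. So the simulation satisfies \eqref{sep} with probability at most
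\[
\prod_{i=1}^{n_2}\Big(\frac{1+N_i}{4k}\Big)^{(k-1)/2}\le\Big(\frac{1+N/n_2}{4k}\Big)^{n_2(k-1)/2}\le2^{-n_2(k-1)}.
\]
Here we used the arithmetic--geometric mean inequality and $N\le n_2(k-1)$. The run against the modified oracle coincides with the simulation of its own pattern. By a union bound, the probability that $\mathcal E$ holds and $v_k$ is released within $N$ calls is at most $(4n)^N2^{-n_2(k-1)}\le0.1$.

\noindent{\bf (d) Conclusion.} With probability at least $0.8$, the event $\mathcal E$ holds and $v_k$ is unreleased after $N$ calls. In that case the output has value at least $-(k+\frac14)\beta\ge-1/(10\sqrt k)$. By \eqref{fstar}, its suboptimality is at least $1/(10\sqrt k)$. Averaging over instances, some regular instance has expected suboptimality at least $0.08/\sqrt k>\epsilon$.
\end{proof}

\begin{remark}
Take $K=\sqrt n$. On this class $L=\cO(\log n)$, so a complexity of $\tO(K^2+n)$ would be $\tO(n)$. Theorem~\ref{thm:low} requires $\widetilde\Omega(n^{9/8})$ calls, and the question in \cite{MOSZ} therefore has a negative answer. On the same class, {\bf (SSG)} and batched cutting planes give $\tO(n^2)$, whereas Theorem~\ref{thm:cvx} gives $\tO(n^{3/2})$.
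\end{remark}

\section{Concluding Remarks}
With only a sampled subgradient oracle, nonsmooth convex and strongly convex programs can be solved at the same leading sample cost as smooth ones. The additional cost is $\tO(nK+n)$ samples, and it cannot be reduced to $\tO(n)$. We have not determined the exact mixed term: for $1\ll K\ll n$ there is a gap between $nK^{1/4}$ and $nK$. We have also not studied inexact solution of the subproblems or practical choices of the constants.

\section{Appendix}
Let $\psi(\rho)=\rho-\log(1+\rho)$ and $\rho_t(z)=\|z-z_t\|_{\nabla^2B_t(z_t)}$. The function $B_t$ is a convex quadratic plus negative logarithms of affine functions with weights at least one, so it is standard self-concordant. We use two consequences \cite[Section 4.1]{Nes04}. For $z\in\dom B_t$,
\begin{gather}
B_t(z)-B_t(z_t)-\ip{\nabla B_t(z_t)}{z-z_t}\ge\psi(\rho_t(z)),\label{sc1}\\
\nabla^2B_t(z)\preceq4\nabla^2B_t(z_t)\quad\text{if }\rho_t(z)\le\tfrac12.\label{sc2}
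\end{gather}

\begin{lemma}[{\bf Properties of the subproblem}]\label{lem:geom}\leavevmode

\noindent (i) $\Phi_t$ is convex and has a unique minimizer $z_t$, at which $\zeta_i=0$ for all $i\notin\mathcal I_t$. Moreover, $\Phi_1\ge0$.

\noindent (ii) For $z\in\dom\Phi_t$, we have $\Phi_t(z)-\Phi_t(z_t)\ge\max\{\psi(\rho_t(z)),\ \frac{\Lambda}{2R^2}\|u-x_t\|^2\}$.

\noindent (iii) For $v,v'\in\R^n$, we have $\|\hat v-\hat v'\|_t^2\le R^2\|v-v'\|^2/\Lambda$.
\end{lemma}
\begin{proof}
{\bf (i)} The matrix $\nabla^2B_t(z)$ is a weighted sum of fixed positive semidefinite rank-one matrices. Each weight is either constant or a multiple of the inverse square of a positive affine function, and is therefore log-convex. By the Cauchy--Binet formula, the determinant is a nonnegative combination of products of these weights. Sums and products preserve log-convexity, so $\Phi_t-B_t$ is convex on $\dom B_t$. Next,
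\begin{equation}\label{hess}
\nabla^2B_t(z)\succeq\diag\big(H,\theta(1+\zeta_1)^{-2},\dots,\theta(1+\zeta_T)^{-2}\big).
\end{equation}
Thus $\Phi_t$ is strictly convex, and
\[
\Phi_t(z)\ge\tfrac12\|w-w_c\|_H^2+(\theta+2\lambda)\sum_{i=1}^T\psi(\zeta_i)-\sum_{i\in\mathcal I_t}\log\sigma_i(z)+\gamma\sum_{j\in\mathcal J_t}\ip{\hat S_j}{w-w_j}.
\]
This gives $\Phi_1\ge0$. The right side tends to infinity at the boundary of $\dom B_t$ and as $\|z\|\to\infty$. The epigraph of $g$ is closed, and $\dom\Phi_t$ is nonempty because the slacks can be taken large. Hence the minimum is attained. For $i\notin\mathcal I_t$, the coordinate $\zeta_i$ enters $\Phi_t$ only through the term $(\theta+2\lambda)\psi(\zeta_i)$, which is minimized at zero.

\noindent{\bf (ii)} By optimality, $-\nabla B_t(z_t)$ is a subgradient of $\Phi_t-B_t$ at $z_t$. Hence $\Phi_t(z)-\Phi_t(z_t)$ is at least the left side of \eqref{sc1}. That expression is also at least $\frac12\|w-w_t\|_H^2$.

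\noindent{\bf (iii)} Invert \eqref{hess} and note that $\hat v-\hat v'=(v-v',0)$.
\end{proof}

\begin{lemma}[{\bf Effect of one iteration}]\label{lem:step}
Let $\Phi_t^*=\Phi_t(z_t)$.

\noindent (i) After a gradient step, $\Phi_{t+1}^*\ge\Phi_t^*-2\Lambda/T-\gamma^2R^2\|S_t-P_t\|^2/\Lambda$.

\noindent (ii) After a cut, $\Phi_{t+1}^*\ge\Phi_t^*+1/50$.
\end{lemma}
\begin{proof}
Fix $z\in\dom\Phi_{t+1}$ and write $\rho=\rho_t(z)$.

\noindent{\bf (i)} Split $\hat S_t=\hat P_t+(S_t-P_t,0)$, use $\|\hat P_t\|_t\le h$, and average the two bounds of Lemma~\ref{lem:geom}(ii). This gives
\[
\Phi_{t+1}(z)-\Phi_t^*\ge\tfrac12\big(\psi(\rho)-2\gamma h\rho\big)+\Big(\frac{\Lambda}{4R^2}\|u-x_t\|^2-\gamma\|S_t-P_t\|\,\|u-x_t\|\Big).
\]
For $0\le a\le\frac12$ we have $\psi(\rho)-a\rho\ge a+\log(1-a)\ge-a^2$. Since $\gamma^2h^2=\Lambda/T\le\alpha$, the first term is at least $-2\Lambda/T$. Minimizing the second term over $\|u-x_t\|$ proves the claim.

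\noindent{\bf (ii)} Let $\tilde a_t=\nabla\sigma_t$. Its $w$-component is $-a_t$, and its $\zeta$-component is the $t$-th unit vector. By Lemma~\ref{lem:geom}(i), $\sigma_t(z_t)=1$. The coordinate $\zeta_t$ is decoupled from the others in $\nabla^2B_t(z_t)$, so
\[
\|\tilde a_t\|^2_{\nabla^2B_t(z_t)^{-1}}=\tfrac1{64}+\tfrac1\theta\in\big[\tfrac1{64},\tfrac1{49}\big].
\]
Consequently $\sigma_t(z)\le1+\rho/7$ and $-\log\sigma_t(z)\ge-\rho/7$. The rank-one determinant formula and Lemma~\ref{lem:geom}(ii) now give
\[
\Phi_{t+1}(z)-\Phi_t^*\ge\psi(\rho)-\frac\rho7+\lambda\log\Big(1+\frac{\|\tilde a_t\|^2_{\nabla^2B_t(z)^{-1}}}{\sigma_t(z)^2}\Big).
\]
If $\rho\ge\frac12$, convexity gives $\psi(\rho)\ge2\psi(\frac12)\rho\ge0.189\rho$, and the first two terms sum to at least $1/50$. If $\rho\le\frac12$, then by \eqref{sc2} the logarithm is at least $\log(1+\frac1{256}(\frac{14}{15})^2)\ge\frac1{300}$. The right side is then at least $\frac1{10}-\frac1{14}\ge\frac1{50}$.
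\end{proof}

\noindent{\bf Proof of Lemma \ref{lem:core}.}
For (i) and (ii), we let the process run for all $T$ iterations even if the limit on large batches is exceeded. This changes neither the failure event nor the output of a successful run.

\smallskip\noindent\emph{Step 1: A comparison point.} Let $w^*=(x^*,g(x^*))$ and $\Delta_t=F(x_t)-F^*\ge0$. Since $r_t\ge g(x_t)$,
\begin{equation}\label{valid}
\ip{(s(x_t),1)}{w^*-w_t}\le-\Delta_t\le0 .
\end{equation}
Define $z_t^*=(w^*,\zeta^*)$ by $\zeta_i^*=\ip{a_i}{w^*-w_i}_+$ for $i\in\mathcal I_t$ and $\zeta_i^*=0$ otherwise. Then $\sigma_i(z_t^*)\ge1$ and $1+\zeta_i^*\ge1$. So the logarithmic terms of $B_t(z_t^*)$ are nonpositive, and $\nabla^2B_t(z_t^*)\preceq\bar H+\sum_{i\in\mathcal I_t}\tilde a_i\tilde a_i^\top$.

The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. We apply this to the $w$-block and the $\zeta$-block. We then apply $\log(1+a)\le\log A+a/A$ to the $n+1$ eigenvalues of $\sum_iH^{-1/2}a_ia_i^\top H^{-1/2}$. The result is
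\[
\log\frac{\det\nabla^2B_t(z_t^*)}{\det\bar H}\le\Lambda+\sum_{i\in\mathcal I_t}\Big(\frac{\|a_i\|^2_{H^{-1}}}{A}+\frac1\theta\Big).
\]
Each $a_i$ equals $\hat Q_i$ times a factor in $(0,1/(2h)]$. By \eqref{valid} and $\Lambda\ge1$,
\[
\zeta_i^*\le\frac{|\ip{Q_i-s(x_i)}{x^*-x_i}|}{2h},\qquad\|a_i\|^2_{H^{-1}}\le\frac{R^2\|Q_i\|^2+\Gamma^2}{4h^2}.
\]
Since $\lambda/\theta=1/100$, we obtain $\Phi_t(z_t^*)\le U_t$, where
\begin{align*}
U_t&\triangleq\tfrac12\|w^*-w_c\|_H^2+\lambda\Lambda+\gamma\sum_{j\in\mathcal J_t}\ip{\hat S_j}{w^*-w_j}+\sum_{i\in\mathcal I_t}\Big(\frac1{100}+Z_i\Big),\\
Z_i&\triangleq\frac{\theta+2\lambda}{2h}\,|\ip{Q_i-s(x_i)}{x^*-x_i}|+\frac{\lambda(R^2\|Q_i\|^2+\Gamma^2)}{4h^2A}.
\end{align*}
Let $V_t\triangleq U_t-\Phi_t^*$. Lemma~\ref{lem:geom} and \eqref{Gam} give
\begin{equation}\label{pot}
V_t\ge\frac{\Lambda}{2R^2}\|x_t-x^*\|^2\ge0,\qquad V_1\le\Lambda(31+Y).
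\end{equation}

\noindent\emph{Step 2: Moments of the batches.} Let $\E_t$ and $\Prob_t$ condition on the history before iteration $t$, which determines $z_t$ and $\|\cdot\|_t$. We may think of $P_t$, $S_t$, $Q_t$ and the coin in step (3) as all being drawn, conditionally independently, whether or not they are used. Put $d_t=1+\|x_t-x^*\|^2/R^2$. A single call at $x_t$ has variance at most $K^2\delta^2d_t/R^2$ and second moment at most $(M+\bar MR)^2d_t$. By \eqref{par},
\begin{equation}\label{noise}
\begin{gathered}
\frac{R^2}{\Lambda}\,\E_t\|X-s(x_t)\|^2\le\alpha^2h^2d_t\quad\text{for }X\in\{P_t,S_t,Q_t\},\\
\E_t|\ip{Q_t-s(x_t)}{x^*-x_t}|\le\frac{K\delta d_t}{\sqrt m}\le\alpha^2hd_t .
\end{gathered}
\end{equation}
(Under the covariance bound of Section~\ref{sec:cvx}, $K$ is replaced by $K/\sqrt\varrho$ in the second line.) Also, $\E_t[R^2\|Q_t\|^2+\Gamma^2]\le\alpha^2h^2Ad_t$. It follows that $\E_tZ_t\le1538\,\alpha^2d_t$.

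Let $p_t=\Prob_t(\|\hat P_t\|_t>h)$. We use Chebyshev's inequality together with Lemma~\ref{lem:geom}(iii) and \eqref{noise}. If $\|(s(x_t),1)\|_t<h/2$, then $p_t\le4\alpha^2d_t$. Otherwise $\Prob_t(\|\hat Q_t\|_t<h/4)\le16\alpha^2d_t$. In both cases,
\begin{equation}\label{cutprob}
\Prob_t(\text{a cut is added at iteration }t)\ge q(p_t-16\alpha^2d_t).
\end{equation}

\noindent\emph{Step 3: The recursion.} By Lemma~\ref{lem:step}, a gradient step changes $V_t$ by at most
\[
\gamma\ip{\hat S_t}{w^*-w_t}+2\Lambda/T+\gamma^2R^2\|S_t-P_t\|^2/\Lambda,
\]
and a cut changes it by at most $Z_t-1/100$. In all other cases $V_{t+1}=V_t$. The decision to take a gradient step is conditionally independent of $S_t$. Hence \eqref{valid}, \eqref{noise} and \eqref{cutprob} give
\[
\E_tV_{t+1}\le V_t-\gamma(1-p_t)\Delta_t-\frac{qp_t}{100}+\frac{2\Lambda}{T}+\big(2\gamma^2h^2+1540\,q\big)\alpha^2d_t .
\]
The last term equals $(2\alpha^2+1540\alpha)\Lambda d_t/T$, and $\Lambda d_t\le\Lambda+2V_t$ by \eqref{pot}. Therefore
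\[
\E_tV_{t+1}+\gamma(1-p_t)\Delta_t+\frac{qp_t}{100}\le\Big(1+\frac1{100T}\Big)V_t+\frac{3\Lambda}{T}.
\]
All terms are nonnegative, so by induction they are integrable. Take expectations, divide by $(1+1/(100T))^t$, and sum over $t$ to obtain
\begin{equation}\label{sum}
\gamma\,\E\sum_{t\in\mathcal J}\Delta_t+\frac{q}{100}\,\E[T-|\mathcal J|]\le e^{1/100}(V_1+3\Lambda)\le35\Lambda(1+Y).
\end{equation}

\noindent\emph{Step 4: Conclusion.} {\bf (i)} A successful run has $|\mathcal J|\ge T/2$, so $F(\bar x)-F^*\le\frac2T\sum_{t\in\mathcal J}\Delta_t$ by convexity. The claim follows from \eqref{sum} and $\gamma T=\Lambda/\delta$.

\noindent{\bf (ii)} If $Y\le1$, then \eqref{sum} gives $\E[T-|\mathcal J|]\le7000\alpha T$, and hence $\Prob(|\mathcal J|<T/2)\le0.014$. The expected number of requests for large batches is at most $qT$, so the limit on them is exceeded with probability at most $0.01$. The sum is below $1/40$.

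\noindent{\bf (iii)} By \eqref{par}, $T=\cO(\min\{\Lambda^2,\Lambda+\Lambda K\})$. The number of calls is at most
\[
2Tb+100qTm=\cO\big(T+K^2+\Lambda^2K^2/T\big).
\]
Finally, $\Lambda^2K^2/T\le\Lambda K^2/(1+\min\{K,\Lambda\})\le\Lambda K+K^2$. \qed

\end{document}
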